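# SINGLE CHANGES OF STATE AND THE DIMENSION OF TREE MODELS WITH HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the formula of Settimi and Smith for the number of unidentifiable parameters in a binary tree model with hidden variables. Once the redundant hidden nodes are summed out, each probability of a change of state controls, to first order, its own cell of the observed table. The dimension can then be read from a diagonal Jacobian matrix. No moment equations are solved and no identifiability result is used. A similar differentiation shows that the formula holds at every observed distribution that does not split into two independent parts.

*Key words and phrases.* Bayesian networks, hidden variables, model dimension, local identifiability.

**1. Introduction.** When every variable of a directed graphical model is observed, the dimension of the model is found by counting its conditional probabilities. With hidden variables this count may be too large, since a continuum of parameter values can give the same observed distribution. The excess measures how much of a prior specification the data can never correct, and it enters criteria for model selection [see, e.g., Geiger, Heckerman and Meek (1996)]. For binary trees, Settimi and Smith [(2000), Theorem 3.5] showed that it can be read from the graph.

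In this paper we give a simpler proof of their theorem. The difficulty lies in showing that no dimension is lost when every hidden node has at least three neighbors. The proofs known to us first treat a single hidden variable and then assemble the tree from such pieces. Settimi and Smith solve equations in the second and third moments, proceed by induction on the hidden nodes and finally decompose a general tree into nests. Pearl and Tarsi (1986) and Chang (1996) recover the parameters from three-way tables, the latter by an eigenvector argument. Zwiernik and Smith (2012) obtain explicit inversion formulas through tree cumulants [see also Zwiernik (2017)]. Zhang and Kočka (2004) reduce the problem to latent class models, whose dimensions must be found separately.

Our proof of the formula needs neither stage. We differentiate the whole model once, at a point where every node copies its parent. This device has a history in phylogenetics. Expansions in small probabilities of change link likelihood to parsimony [Felsenstein (1981)], and the geometry at such "points of no evolution" is studied by Casanellas, Fernández-Sánchez and Michałek (2017). The closest work is that of Chor and Steel (2015), who differentiate the probabilities of the single-change patterns to recover sufficiently short branch lengths in the symmetric two-state model. Lemma 3.1 below is their calculation carried over to general transition matrices and observed interior nodes. Our observation is that it replaces all the identification arguments in the dimension theorem.

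Section 2 describes the parameterization and Section 3 gives the theorem. In Section 4 we add the corresponding statement for an individual observed distribution. The proofs are collected in the Appendix.

**2. Parameters and dimension of binary tree models.**

2.1. *Transition matrices on a directed tree.* Let $\mathcal T(V,E)$ be a directed tree with root $r$, whose nodes carry variables $Y_v$ with values in $\{-1,1\}$. Write $V=\mathcal X\cup\mathcal H$, where $\mathcal X\neq\varnothing$ is the set of manifest nodes and $\mathcal H$ the set of hidden nodes. The tree model consists of the distributions

$$
P(\mathbf y)=\pi(y_r)\prod_{v\ne r}M_v(y_{pa(v)},y_v), \tag{2.1}
$$

where $\pi$ is the distribution of the root, $pa(v)$ is the parent of $v$ and $M_v$ is a $2\times2$ transition matrix. As in Settimi and Smith (2000), the joint table is assumed to have no zero entries.

The right side of (2.1) equals $\prod_{uv\in E}P(y_u,y_v)\big/\prod_{v}P(y_v)^{\deg(v)-1}$, which does not involve the directions of the edges. Moving the root is therefore a smooth change of coordinates on the same model, and *we take the root to be manifest*. Our coordinates are $\pi(1)$ and the probabilities of a change of state,

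$$
\varepsilon_v(a):=M_v(a,-a),\qquad v\neq r,\quad a=\pm1 .
$$

They range over the cube $\Theta=(0,1)^{2|E|+1}$.

2.2. *Dimension and the rank of the Jacobian.* Summing (2.1) over the hidden variables gives the table $p=\nu(\theta)$ of the manifest variables. Put $\Theta_X=\nu(\Theta)$. The number of unidentifiable parameters is defined by Settimi and Smith [(2000), equation (3.1)] as

$$
\delta(\mathcal T):=\dim\Theta-\dim\Theta_X . \tag{2.2}
$$

We use one general fact: the image of an open cube under a polynomial map has dimension equal to the largest rank of the Jacobian on that cube [see, e.g., Geiger, Heckerman, King and Meek (2001)]. The minors of the Jacobian are polynomials, and a polynomial vanishing on an open cube vanishes identically. Hence

$$
\dim\Theta_X=\max\{\operatorname{rank}D\nu(\theta):\theta\in\mathbb R^{2|E|+1}\}, \tag{2.3}
$$

and we are free to evaluate the Jacobian on the boundary of $\Theta$.

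**3. A formula for the number of unidentifiable parameters.** We begin with the trees that lose no dimension.

DEFINITION 3.1. A tree is *reduced* if each of its hidden nodes has at least three neighbors.

LEMMA 3.1. *For a reduced tree, $D\nu$ has rank $2|E|+1$ at the point $\theta_0$ where $\pi(1)=1/2$ and every $\varepsilon_v(a)$ is zero.*

The proof is in the Appendix. The smallest case shows how it works.

EXAMPLE (Three manifest variables). Let a hidden node $h$ have manifest parent $1$ and manifest children $2$ and $3$. Up to terms of degree two or more in the $\varepsilon$'s,

$$
p(a,-a,-a)=\pi(a)\varepsilon_h(a),\qquad p(a,-a,a)=\pi(a)\varepsilon_2(a),\qquad p(a,a,-a)=\pi(a)\varepsilon_3(a).
$$

Thus each of the six probabilities of change has a cell to itself, while $\pi$ is observed directly.

DEFINITION 3.2. Let $\mathcal T_B$ be the smallest subtree containing $\mathcal X$. A hidden node is *bounded* if it belongs to $\mathcal T_B$, that is, if it lies between two manifest nodes. Let $\mathcal H_U$ be the set of unbounded hidden nodes, and $\mathcal H_{B,2}$ the set of bounded hidden nodes with exactly two neighbors in $\mathcal T_B$. We write $N(\cdot)$ for the size of a set.

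THEOREM 3.2 (Settimi and Smith). *For every binary tree model with at least one manifest variable,*

$$
\delta(\mathcal T)=2\,[N(\mathcal H_{B,2})+N(\mathcal H_U)].
$$

The proof is in the Appendix. The original statement assumes a connected manifest distribution, but the quantity (2.2) depends only on the tree and no such assumption is needed.

A *nest* is a tree whose manifest nodes are its root and its terminal nodes. For a nest $\mathcal T_B=\mathcal T$, so $\delta(\mathcal T)$ is twice the number of hidden nodes with two neighbors. This is Theorem 3.4 of Settimi and Smith (2000).

REMARK. The original statement does not say that neighbors are counted in $\mathcal T_B$, but they must be. The chain $X_1\to H_1\to X_2$ with an extra edge $H_1\to H_2$ has seven parameters and $\dim\Theta_X=3$. So $\delta=4$, whereas counting neighbors in $\mathcal T$ would give $2$. The two counts agree unless an unbounded node is attached to a node of $\mathcal H_{B,2}$.

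**4. The unidentifiable space of a given observed distribution.** It is also useful to know at which tables $p$ the set $\{\theta\in\Theta:\nu(\theta)=p\}$ is sure to have dimension $\delta(\mathcal T)$.

DEFINITION 4.1. The table $p$ is *indecomposable* if $\mathcal X$ cannot be partitioned into two nonempty sets that are independent under $p$.

THEOREM 4.1. *If $p\in\Theta_X$ is indecomposable, then $D\nu$ has its maximal rank at every point of $\{\theta\in\Theta:\nu(\theta)=p\}$, and this set is a smooth manifold of dimension $2[N(\mathcal H_{B,2})+N(\mathcal H_U)]$.*

The proof, given in the Appendix, follows Chang (1996) in working with triples of manifest variables and cancelling invertible matrices. In place of his eigenvector argument, we transform each triple to the point of no change and differentiate one cell. Acting on the manifest variables by invertible matrices is a standard device [see, e.g., Allman and Rhodes (2008)].

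REMARK. Settimi and Smith call $p$ *connected* if no single variable is independent of the others. Their proof of Theorem 3.4 infers from this that covariances along the tree are nonzero, which requires indecomposability. The weaker condition alone does not control an individual preimage.

To see this, let $H_1$ have parent $X_1$ and children $X_2,H_2$, and let $H_2$ have children $X_3,X_4$, so that $\delta=0$. The parameters for which $H_1$ and $H_2$ are independent form a set of dimension ten. It is mapped into the six-dimensional family of products $p(x_1,x_2)p(x_3,x_4)$. A typical table obtained in this way is connected, yet its preimage has dimension at least four.

**5. Discussion.** The proof of Theorem 3.2 makes no essential use of binary variables. If every node has $k$ states, the coordinates of $M_v$ are its $k(k-1)$ off-diagonal entries. The entry $M_v(a,b)$ is matched with the cell showing $b$ at and below $v$ and $a$ elsewhere. With a uniform root distribution at $\theta_0$, the same argument gives $\delta(\mathcal T)=k(k-1)[N(\mathcal H_{B,2})+N(\mathcal H_U)]$.

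The argument is short because it never recovers the parameters. For the same reason it gives no formulas for them, nor does it show that the isolated solutions on a reduced tree differ only by relabeling hidden states. Those facts are not part of the dimension theorem, and for them one should turn to Chang (1996), Settimi and Smith [(2000), Theorem 3.3] or Zwiernik and Smith (2012).

## APPENDIX

**A. Proofs.** For $v\neq r$, let $C(v)$ be the set of manifest nodes among $v$ and its descendants. Note that $r\notin C(v)$.

PROOF OF LEMMA 3.1. Every hidden node has at least two children. So all terminal nodes are manifest, and every $C(v)$ is nonempty. These sets are also distinct. If neither of two nodes descends from the other, their sets are disjoint. If $v$ descends from $u$, then $C(u)\setminus C(v)$ contains $u$ when $u$ is manifest. When $u$ is hidden, it contains $C(w)$ for a child $w$ of $u$ not leading to $v$.

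Let $\mathbf x^{v,a}$ be the manifest pattern equal to $-a$ on $C(v)$ and to $a$ elsewhere. These patterns are nonconstant. They are distinct, since $a$ is the value at the root and $C(v)$ is the set of manifest nodes that disagree with the root.

In (2.1), an edge contributes a factor of the form $\varepsilon$ if the state changes along it, and $1-\varepsilon$ otherwise. A configuration with no change has a constant manifest pattern. The configuration with root value $a$ and a single change, on the edge into $v$, has pattern $\mathbf x^{v,a}$. All other configurations have at least two changes. Therefore

$$
p(\mathbf x^{v,a})=\pi(a)\,\varepsilon_v(a)+\text{terms of degree at least two in the }\varepsilon\text{'s}. \tag{A.1}
$$

Since the root is manifest, $\pi(1)$ is a sum of cells of $p$. Thus $\pi(1)$ and the $p(\mathbf x^{v,a})$ are $2|E|+1$ linear functions of $\nu(\theta)$. By (A.1), their Jacobian at $\theta_0$ is $\operatorname{diag}(1,\tfrac12,\dots,\tfrac12)$. $\square$

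PROOF OF THEOREM 3.2. The root lies in $\mathcal T_B$, so all descendants of an unbounded node are unbounded. Sum (2.1) over the unbounded nodes, children before parents. Their matrices disappear because each row sums to one, and the tree $\mathcal T_B$ remains.

Next sum over each $h\in\mathcal H_{B,2}$. If $w$ is its only remaining child, this joins $w$ to the parent of $h$ with matrix $M_hM_w$, and changes no other node's degree. We reach a reduced tree $\mathcal T^*$ with the same manifest nodes and

$$
|E^*|=|E|-N(\mathcal H_{B,2})-N(\mathcal H_U)
$$

edges.

Let $\nu^*$ be the marginal map of $\mathcal T^*$. We have shown that $\nu=\nu^*\circ\rho$, where the polynomial map $\rho$ discards and multiplies matrices as above. Conversely $\nu^*=\nu\circ\sigma$, where $\sigma$ assigns the identity matrix to each removed node. By the chain rule, $D\nu$ and $D\nu^*$ have the same maximal rank. By Lemma 3.1 this rank is $2|E^*|+1$, the number of parameters of $\mathcal T^*$. Now (2.2) and (2.3) give $\delta(\mathcal T)=2(|E|-|E^*|)$. $\square$

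PROOF OF THEOREM 4.1. Fix $\theta\in\Theta$ with $\nu(\theta)=p$. It suffices to show that $D\nu(\theta)$ has the maximal rank $2|E^*|+1$. The rank is then constant near $\theta$, and the constant rank theorem gives the conclusion.

A singular $2\times2$ transition matrix has equal rows. If $M_v$ were singular for a node $v\ne r$ of $\mathcal T_B$, the nonempty sets $C(v)$ and $\mathcal X\setminus C(v)$ would be independent. So all these matrices are invertible. The matrix of a node $w$ in $\mathcal T^*$ is $KM_w$, where $K$ is a possibly empty product of invertible matrices of removed nodes. Varying only $\pi$ and these $M_w$ shows that $D\rho(\theta)$ is onto. We may therefore assume that $\mathcal T$ is reduced, and prove that $D\nu(\theta)$ is injective.

Let $D\nu(\theta)\xi=0$, and let a dot denote the derivative at $t=0$ along $\theta+t\xi$. Write $A_{uw}(a,b)=P(Y_w=b\mid Y_u=a)$. This matrix is the product of the transition matrices along the path from $u$ to $w$. By Bayes' rule, reversing an edge transposes its matrix and multiplies it by positive diagonal matrices. Hence $A_{uw}$ is invertible at $t=0$. We claim that

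$$
\dot A_{ui}=0\qquad\text{for all }u\in V,\ i\in\mathcal X. \tag{A.2}
$$

If $u$ is manifest, $A_{ui}$ is a smooth function of the manifest table and (A.2) is immediate. If $u$ is hidden, deleting it leaves at least three components, each containing a manifest node. Choose $j,k\in\mathcal X$ so that $i,j,k$ lie in different components. Then $Y_i,Y_j,Y_k$ are independent given $Y_u$.

For $l=i,j,k$, put $B_l(t)=A_{ul}(t)A_{ul}(0)^{-1}$. Its rows sum to one and $B_l(0)=I$. The array

$$
q(b,c,d)=\sum_{s=\pm1}P(Y_u=s)\,B_i(s,b)B_j(s,c)B_k(s,d)
$$

is obtained from the table of $(Y_i,Y_j,Y_k)$ by applying the fixed matrices $A_{ul}(0)^{-1}$, so $\dot q=0$. In $q(-a,a,a)$, the term $s=-a$ has two factors vanishing at $t=0$ and the term $s=a$ has one. Hence

$$
0=\dot q(-a,a,a)=P(Y_u=a)\,\dot B_i(a,-a),\qquad a=\pm1 .
$$

Since the rows of $\dot B_i$ sum to zero, $\dot B_i=0$, which proves (A.2).

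Finally, for $v\neq r$ choose $i\in C(v)$. Differentiating $A_{pa(v),i}=M_vA_{vi}$ and using (A.2) gives $\dot M_vA_{vi}=0$, so $\dot M_v=0$. Also $\dot\pi=0$, because the root is manifest. Thus $\xi=0$. $\square$
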